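# Reinforcement Learning with Many Agreeing Rewards Pays Only the Two-Thirds Power of Their Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Mansour and Mohri (2023) showed that an agent given $m$ rewards with a common optimal policy can learn at a rate set by the largest gap among them, at the price of a factor $\ln m$. We ask what this price becomes when the designer supplies a whole family of rewards, of unlimited size but of rank $d$. A covering argument caps it at order $d$. We show that the true price is $d^{2/3}$, up to subpolynomial factors. The upper bound keeps the dependence on the largest gap and holds in multi-armed bandits and tabular Markov decision processes (MDPs). The lower bound applies to every algorithm. In particular, for agreeing state-dependent rewards, the minimax regret in MDPs grows with the number of states as $S^{5/6}$. For bandits we also determine the cost of robustness: if disagreement among the rewards may be amplified by a factor of order $k\le d^{1/3}$, the price is $d/k$.

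## 1. Introduction

Alternative rewards for one task tend to come in families. A designer who wants a robot to reach a goal can choose a norm, a weight for every joint and a shape for the penalty. With $d$ features there are exponentially many sensible combinations, and it is tempting to give all of them to the agent.

The results of Dann et al. (2023) encourage this. If the rewards agree on an optimal policy, each suboptimal action is charged according to its largest gap under any of them, the *max-gap*, and the regret is small under all rewards at once. These bounds, however, carry a factor $\ln m$. For a rich family, this factor is of order $d$ even after near-duplicates are discarded.

We call the factor that replaces $\ln m$ the *price* of the family. In a bandit with $A$ actions, a price of $\Lambda$ corresponds to worst-case regret $\sqrt{\Lambda AT}$. The factor $\ln m$ comes from a union bound that treats the rewards as unrelated. But agreement is a strong relation: the gap of an action is a linear function of the reward that *never changes sign* on the family. We determine how much this is worth.

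- We compress any family of rank $d$ into one central reward and a net of $\exp(\tilde O(d/k))$ rewards. Every max-gap is seen either by the center at strength $1/(2k)$ or by the net at strength $1/2$. Testing the center costs $k^2$ and testing the net costs $d/k$, which gives the price $\tilde O(d^{2/3})$ in bandits (Theorem 1).
- We construct agreeing rewards on which every algorithm pays $d^{2/3-o(1)}$ (Theorem 2). The factor $\ln m$ is therefore essentially necessary until it reaches $d^{2/3}$, and unnecessary afterwards.
- For rewards that disagree by $\varepsilon$, we obtain regret $O(k\varepsilon T)+\tilde O(\sqrt{dAT/k})$ for $1\le k\le d^{1/3}$. This entire trade-off is optimal up to logarithms and $d^{o(1)}$.
- We prove the same price for agreeing rewards in tabular MDPs, again with a lower bound (Theorem 3 and Corollary 1).

## 2. Related Work

The setting, the max-gap and the bounds with $\ln m$ are due to Dann et al. (2023). When the rewards disagree, Shang et al. (2020) show that matching the maximum regret of the best mixture of actions, with leading constant one, costs $T^{2/3}$. Guan and Xu (2026) study Pareto regret, which does not require good performance under every reward.

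Without agreement, one can instead learn a separate policy for each reward (Jin et al., 2020; Zhang et al., 2020). Chen and Zhang (2026) recently settled the sample complexity of this problem for $m$ known rewards. Up to logarithms, it exceeds that of a single reward by $\min\{\ln m,S\}$. For agreeing state-dependent rewards, our results move the saturation point from $S$ to $S^{2/3}$.

With two actions, our problem is to decide whether a mean vector lies in a convex cone or in its negative. Wei et al. (2019) study the related problem of testing nested cones, and Canonne et al. (2022) trade tolerance against sample size in distribution testing. We are not aware of an earlier solution to the problem for opposite cones.

Our upper bounds rest on the $MM^*$ estimate for non-symmetric convex bodies of Bizeul and Klartag (2025), which builds on Milman (2015). Bizeul (2026) has since sharpened its logarithms. The passage from this estimate to covering numbers is standard. Our algorithms adapt phased elimination (Even-Dar et al., 2006; Auer & Ortner, 2010) and the multi-step bootstrap of Xu et al. (2021), without truncation as in Zhang et al. (2025). The MDP analysis uses the clipping technique of Simchowitz and Jamieson (2019).

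The main new construction is the reward family in the lower bound. It iterates the polynomial designs of Nisan and Wigderson (1994) along a tree. This was suggested by the fact that a minterm and a maxterm of a read-once formula share exactly one variable (Karchmer et al., 1993). We analyze it by the second-moment method for mixtures (Ingster & Suslina, 2003).

## 3. Setup and Notation

We follow the notation of Dann et al. (2023). Dropping the reward index $i\in[m]$ gives a vector in $\mathbb R^m$. A *mixture* is a probability vector on $[m]$. There are $A\ge2$ actions, and the number of rounds $T$ is known.

### 3.1. Multi-Armed Bandits with Rewards of Rank $d$

Playing $a$ returns a reward vector with mean $\bar r(a)\in[0,1]^m$, independently of the past. The noise in each coordinate is 1-sub-Gaussian, and coordinates may be arbitrarily dependent. The rewards have *rank at most $d$* if
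$$\bar r^i(a)=\langle g_i,\mu(a)\rangle$$
for known $g_1,\dots,g_m\in\mathbb R^d$ and unknown $\mu(a)\in\mathbb R^d$. No bounds on the norms of these vectors are assumed. Define
$$\Delta^i(a)=\max_{a'}\bar r^i(a')-\bar r^i(a),\qquad \Delta^{\max}(a)=\max_i\Delta^i(a),\qquad \mathrm{Reg}^i(T)=\sum_{t=1}^T\Delta^i(a_t).$$
The *disagreement* is $\varepsilon=\min_a\Delta^{\max}(a)$, and the rewards *agree* if $\varepsilon=0$.

In an *outcome bandit*, each action has an unknown distribution on at most $d$ outcomes. The agent sees the outcome, and each reward is a known $[0,1]$-valued function of it. Such rewards have rank at most $d$.

### 3.2. Markov Decision Processes with Rewards of Rank $d$

The MDP is episodic, with $S$ states in total, arranged in $H$ layers followed by a terminal state. Transitions are unknown and initial states are arbitrary. The rewards $\bar r^i(x,a)\in[0,1]$ are known and span a space of dimension at most $d$, so $\bar r^i(x,a)=\langle g_i,\mu(x,a)\rangle$ with $g_i\in\mathbb R^d$. Rewards that depend only on the state have $d\le S$. Let
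$$\Delta^i(x,a)=V^{\star,i}(x)-Q^{\star,i}(x,a),\qquad \mathrm{Reg}^i(T)=\sum_{t=1}^T\big(V^{\star,i}-V^{\pi_t,i}\big)(x_{t,1}).$$
We write $\Delta^{\max}(x,a)=\max_i\Delta^i(x,a)$, and $\Delta_2^{\max}(x)$ for the second-smallest entry of $\Delta^{\max}(x,\cdot)$. The rewards *agree* if some policy $\pi^\star$ has $\Delta^{\max}(x,\pi^\star(x))=0$ for all $x$.

## 4. The Price of Many Rewards in Multi-Armed Bandits

We first reduce the family to a smaller set of tests. Throughout, $D=C_0\,d\ln^3(ed)$ for a sufficiently large universal constant $C_0$.

**Lemma 1 (Center and net).** *For all $g_1,\dots,g_m\in\mathbb R^d$ and $k\ge1$, there are a mixture $w_0$ and a set $W$ of mixtures with $\ln|W|\le D/k$ such that every nonnegative vector $v$ of the form $v_i=\langle g_i,\theta\rangle+\theta_0$ satisfies*
$$\max_i v_i\le\max_{w\in W}\langle w,v\rangle+k\langle w_0,v\rangle .$$

Our tests are $\mathcal U=W\cup\{kw_0\}$. Each $u\in\mathcal U$ is nonnegative with $\|u\|_1\le k$, and every $v$ as in the lemma satisfies
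$$\max_i v_i\le2\max_{u\in\mathcal U}\langle u,v\rangle. \tag{1}$$
The amplified center is noisy, but there is only one. The net is large, but its members are no noisier than the original rewards. For a confidence parameter $L\ge1$, the resulting price is
$$\Lambda=k^2L+D/k. \tag{2}$$
The choice $k_\star=\max\{1,(D/L)^{1/3}\}$ gives $\Lambda\le2(D^{2/3}L^{1/3}+L)$.

> **Algorithm 1: Center-and-Net Elimination in Bandits**
>
> **Input:** $k\ge1$ and $\delta\in(0,1)$. Set $L=\ln(4AT/\delta)$ and make all actions active.
>
> **For** phases $j=1,2,\dots$, with $\beta_j=k2^{-j}$:
> 1. Play each active action $\lceil2\Lambda/\beta_j^2\rceil$ times. Let $\hat r_j(a)$ be its average reward vector in this phase.
> 2. Mark $a$ if $\langle u,\hat r_j(a')-\hat r_j(a)\rangle>4\beta_j$ for some active $a'$ and some $u\in\mathcal U$.
> 3. If all active actions are marked, commit to any one of them. Otherwise remove the marked actions.

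**Theorem 1.** *With probability at least $1-\delta$, for all $i\in[m]$ and all $\tau\ge14k\varepsilon$, Algorithm 1 satisfies*
$$\mathrm{Reg}^i(T)\le O\Bigg(\Lambda\sum_{a:\,\Delta^{\max}(a)>\tau}\frac{\Delta^i(a)}{\Delta^{\max}(a)^2}\Bigg)+\tau T .$$
*In particular, $\max_i\mathrm{Reg}^i(T)\le14k\varepsilon T+O(\sqrt{\Lambda AT})$.*

For agreeing rewards and $k=k_\star$, this is Theorem 2 of Dann et al. (2023) with $\ln(mAT/\delta)$ replaced by $\tilde O(d^{2/3})$. The number of rewards has disappeared, and the worst-case regret is $\tilde O(d^{1/3}\sqrt{AT})$. The algorithm does not need to know $\varepsilon$.

### 4.1. Illustrative Example

The following family shows that Lemma 1 is tight up to logarithms.

**Example 1.** Let $k$ be an integer and split the features into $B=d/(4k)$ groups of size $4k$. A reward selects one feature from each group and averages them. Let $\theta$ indicate one uniformly random feature in each group, and let $v_i=\langle g_i,\theta\rangle$. Then $v\ge0$ and $\max_iv_i=1$.

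For any fixed mixture $w$, the value $\langle w,v\rangle$ is an average of $B$ independent $[0,1]$-valued variables with mean $1/(4k)$. Hence $k\langle w_0,v\rangle\le1/2$ with probability at least $1/2$, whereas $\langle w,v\rangle\ge1/2$ has probability at most $e^{-B/8}$. Any valid net therefore has $|W|\ge\frac12e^{d/(32k)}$.

### 4.2. Can the Exponent Be Improved?

Example 1 only limits tests that are fixed in advance. An agent could also choose rewards from the data or use nonlinear statistics. The next theorem covers all such strategies.

**Theorem 2.** *There are constants $C,d_0$ such that the following holds for $d\ge d_0$ and $1\le k\le d^{1/3}$. There is a family of at most $e^{d/k}$ rewards on at most $d$ outcomes such that, for all $A\ge2$, all $T\ge Ad$ and every algorithm, some outcome bandit with these rewards has*
$$\max_i\mathbb E\,\mathrm{Reg}^i(T)\ \ge\ k\varepsilon T+e^{-C\sqrt{\ln d\,\ln\ln d}}\sqrt{\frac{dAT}{k}} .$$
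*For $k=d^{1/3}$, this bandit can be chosen with $\varepsilon=0$.*

To account for $m$, apply the theorem in dimension $\min\{d,\lfloor(\ln m)^{3/2}\rfloor\}$. Together with Theorem 1 and the bound of Dann et al. (2023), this shows that the minimax regret for $m$ agreeing rewards of rank $d$ and $T\ge Ad$ is
$$\sqrt{AT}\cdot\min\{\ln m,\ d^{2/3}\}^{1/2\pm o(1)},$$
up to factors of $\ln(AT)$. Here $o(1)$ tends to zero as the minimum grows.

The theorem also shows what the saving costs. An algorithm whose linear term is $O(\varepsilon T)$, as in Theorem 1 of Dann et al. (2023), must pay $d^{1-o(1)}$. Lowering the price by a factor $k$ requires amplifying disagreement by about $k$, and nothing more can be gained beyond $k=d^{1/3}$.

## 5. The Price of Many Rewards in MDPs

Optimal values are in general nonlinear in the reward. Under agreement they are values of the single policy $\pi^\star$, so
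$$\Delta^i(x,a)=\langle g_i,\theta(x,a)\rangle\ge0 \tag{3}$$
for some $\theta(x,a)\in\mathbb R^d$. Thus one set of tests, computed without knowing the dynamics, serves all state-action pairs.

Algorithm 2 keeps active sets $\mathcal A(x)$, an estimate $Q^u$ for each test, and one confidence radius $U$ shared by all tests. A non-terminal state is *open* if $|\mathcal A(x)|\ge2$. Write
$$V^u(x)=\max_{a\in\mathcal A(x)}Q^u(x,a),\qquad U(x)=\max_{a\in\mathcal A(x)}U(x,a),$$
with both equal to zero at the terminal state. A subscript $t$ refers to the start of episode $t$.

> **Algorithm 2: Center-and-Net Elimination in Tabular MDPs**
>
> **Input:** $\delta\in(0,1)$. Set $L=\ln(4SAT/\delta)$, $k=k_\star$ and $b_0=kH$. For $n\ge1$, set $b_n=\sqrt{H^3\Lambda/n}$ and $\alpha_n=\frac{H+1}{H+n}$. Initialize $Q^u=0$ and $U(x,a)=b_0$, with all actions active.
>
> **For** episodes $t=1,\dots,T$:
> 1. Play $\pi_t(x)\in\arg\max_{a\in\mathcal A_t(x)}U_t(x,a)$.
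> 2. For each visited pair $(x,a)$ with $x$ open, let $n$ count its visits, including this one. Let $y$ be the next open or terminal state on the trajectory. Let $R$ be the total reward vector collected from $(x,a)$ until arrival at $y$. For all $u\in\mathcal U$, update
> $$Q^u(x,a)\leftarrow(1-\alpha_n)Q_t^u(x,a)+\alpha_n\big(\langle u,R\rangle+V_t^u(y)\big),$$
> $$U(x,a)\leftarrow b_n+(1-\alpha_n)\big(U_t(x,a)-b_{n-1}\big)+\alpha_nU_t(y).$$
> 3. In each open state, remove every $a$ with $Q^u(x,a')-Q^u(x,a)>U(x,a')+U(x,a)$ for some active $a'$ and some $u\in\mathcal U$. Skip this if no action would remain.

**Theorem 3.** *If the rewards agree, then with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\max_i\mathrm{Reg}^i(T)=O\Bigg(\min\Bigg\{\sum_{x,a}\frac{H^5\Lambda}{\max\{\Delta^{\max}(x,a),\Delta_2^{\max}(x)\}},\ H^3\sqrt{\Lambda SAT}\Bigg\}\Bigg),$$
*where $\Lambda\le2(D^{2/3}L^{1/3}+L)$ and $1/0=\infty$.*

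The first term is the max-gap bound of Dann et al. (2023, Theorem 3) for agreeing rewards, with $\Lambda$ in place of $\ln(mSAT/\delta)$. The second term cannot be improved beyond factors of $H$, logarithms and $d^{o(1)}$.

**Corollary 1.** *Let $d_0\le d\le S/2$, $A\ge2$ and $T\ge SAd$. For every algorithm there is an MDP with at most $S$ states, horizon $O(\ln S)$ and agreeing state-dependent rewards of rank at most $d$, on which*
$$\max_i\mathbb E\,\mathrm{Reg}^i(T)\ge d^{1/3-o(1)}\sqrt{SAT}.$$

For unrestricted families of agreeing state-dependent rewards, the minimax regret is therefore $S^{5/6\pm o(1)}\sqrt{AT}$, ignoring factors of $H$ and logarithms. A single reward gives $S^{1/2}\sqrt{AT}$, and a union bound over a net gives $S\sqrt{AT}$.

From a fixed initial state, a uniformly random one of the played policies is $\rho$-optimal in expectation under every reward after $\tilde O(H^6S^{5/3}A/\rho^2)$ episodes. Without agreement, the dependence on $S$ is quadratic even if each reward may have its own policy (Chen & Zhang, 2026).

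## 6. Conclusion

Agreement lowers the statistical cost of a reward family from its rank $d$ to $d^{2/3}$, while preserving the benefit of the max-gap. In bandits, the saving is paid for by a proportional loss of robustness to disagreement.

Several questions remain. Our bounds differ by a subpolynomial factor. The algorithms enumerate $\exp(\tilde O(d^{2/3}))$ tests and so are not computationally efficient. The MDP result assumes exact agreement. Finally, action-dependent rewards can have rank up to $SA$, and for large $A$ we do not know whether their price is still $S^{2/3}$.

## A. Proofs for Multi-Armed Bandits

### A.1. Proof of Theorem 1

There are at most $T$ phases. By Lemma 2 in Section A.3 and a union bound, with probability at least $1-\delta$,
$$|\langle u,\hat r_j(a)-\bar r(a)\rangle|\le\beta_j$$
for all completed phases, active actions and tests. We work on this event.

Choose $a^\star$ with $\Delta^{\max}(a^\star)=\varepsilon$, and put
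$$\psi(a)=\max_{u\in\mathcal U}\langle u,\bar r(a^\star)-\bar r(a)\rangle .$$
The vector $v=\bar r(a^\star)-\bar r(a)+\varepsilon\mathbf 1$ satisfies $v\ge\Delta(a)\ge0$ and has the form required by Lemma 1. Hence (1) gives
$$\Delta^{\max}(a)\le2\psi(a)+2k\varepsilon. \tag{4}$$

Suppose $a^\star$ is active in phase $j$. Then every action active in that phase has $\psi(a)\le12\beta_j$. For $j=1$ this holds because $\psi(a)\le k$. For $j>1$, the action passed its comparison with $a^\star$ in phase $j-1$, so $\psi(a)\le6\beta_{j-1}$.

Suppose $a^\star$ is marked in phase $j_0$. Since $\langle u,\bar r(a')-\bar r(a^\star)\rangle\le k\varepsilon$ for all $u$ and $a'$, we have $4\beta_{j_0}<k\varepsilon+2\beta_{j_0}$. Every action played later, including after a commitment, was active in phase $j_0$. It therefore has $\psi(a)\le12\beta_{j_0}<6k\varepsilon$, and $\Delta^{\max}(a)\le14k\varepsilon$ by (4).

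Consequently, an action with $\Delta^{\max}(a)>14k\varepsilon$ is played only in phases $j$ in which $a^\star$ is active. In such a phase, (4) gives $\Delta^{\max}(a)\le24\beta_j+\Delta^{\max}(a)/7$, so $\beta_j\ge\Delta^{\max}(a)/28$. Phase $j$ plays the action at most $3\Lambda/\beta_j^2$ times. Summing this geometric series gives $O(\Lambda/\Delta^{\max}(a)^2)$ plays in total.

Actions with $\Delta^{\max}(a)\le\tau$ contribute at most $\tau T$ to each regret, which proves the first claim. The second follows with $\tau=14k\varepsilon+\sqrt{\Lambda A/T}$. ∎

### A.2. Proof of Theorem 2

Lemma 3 in Section A.3 supplies $\pm1$-valued functions whose pairwise correlations are almost nonnegative, yet for which tilting a distribution towards a random function is indistinguishable from tilting it away. We tilt one action towards such a function and all other actions away. A slightly biased coin then makes the agreement exact. Throughout, $d$ is sufficiently large.

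**Parameters.** Put $\lambda=\sqrt{\ln d\ln\ln d}$. Let $q$ be a power of two in $[e^\lambda,2e^\lambda)$, and let $\nu=\lceil2\ln(100d)/\ln q\rceil$. Then $\nu\le\min\{\ln d,\sqrt q\}$. Let $\ell$ be the least positive integer with
$$\eta:=(\nu/q)^\ell\le\frac1{100k},$$
and put $n=q^\ell$. By minimality, $\ell=O(\ln d/\lambda)$ and
$$100k\le n\le100k\,q\,\nu^\ell=ke^{O(\lambda)}.$$
Since $k\le d^{1/3}$, the integer $B=\lfloor d/(4n^2)\rfloor$ is positive, and so $B\ge d/(8n^2)$. The quantity $\Lambda_0=Bn/(8q\ell)$ therefore satisfies
$$\frac dk\,e^{-O(\lambda)}\le\Lambda_0\le\frac d{4k}. \tag{5}$$
Set $N=\lfloor3T/(2A)\rfloor\ge d$ and $\gamma=\sqrt{\Lambda_0/N}\le1/2$. Finally, let $\eta_0=\eta$ if $k=d^{1/3}$, and $\eta_0=0$ otherwise.

**Rewards.** Take $\mathcal Z$ and $\mathcal D$ from Lemma 3. The outcomes are the triples $(j,z,y)\in[B]\times\mathcal Z\times\{\pm1\}$, and there are $4Bn^2\le d$ of them. For each $\mathbf f=(f_1,\dots,f_B)\in(\operatorname{supp}\mathcal D)^B$, define
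$$r^{\mathbf f}(j,z,y)=\frac12+\frac{f_j(z)+y}4\in[0,1].$$
This family does not depend on $A$ or $T$, and
$$\ln m\le B(\nu+2n/q)\ln q\le2Bn\le d/k.$$
Write $\langle\mathbf f,\mathbf f'\rangle=B^{-1}\sum_j\langle f_j,f_j'\rangle$. This is always at least $-\eta$, and it equals $1$ when $\mathbf f=\mathbf f'$.

**Instances.** Under the law $P_{\pm\mathbf f}$, the block $j$ is uniform, $z$ has density $1\pm\gamma f_j$ relative to the uniform law, and $y$ is an independent coin with mean $\pm\gamma\eta_0$. The mean of $r^{\mathbf f'}$ under this law is
$$\frac12\pm\frac\gamma4\big(\langle\mathbf f,\mathbf f'\rangle+\eta_0\big). \tag{6}$$

Draw $\mathbf f^1,\dots,\mathbf f^A$ independently from $\mathcal D^{B}$. In the random instance $I_a$, action $a$ has law $P_{+\mathbf f^a}$ and every other action $a'$ has law $P_{-\mathbf f^{a'}}$. Under reward $\mathbf f'$, the mean of $a$ minus the mean of $a'$ is
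$$\frac\gamma4\big(\langle\mathbf f^a,\mathbf f'\rangle+\langle\mathbf f^{a'},\mathbf f'\rangle+2\eta_0\big).$$
Every realization of $I_a$ thus has two properties.

- Its disagreement is at most $\gamma(\eta-\eta_0)/2$. Hence $k\varepsilon\le\gamma/200$, and $\varepsilon=0$ if $k=d^{1/3}$.
- Under reward $\mathbf f^a$, every action other than $a$ has gap at least $\gamma(1-\eta)/4\ge\gamma/5$.

**Indistinguishability.** Let $\mathcal P_\pm$ be the law of $N$ draws from $P_{\pm\mathbf f}$, for a single hidden $\mathbf f\sim\mathcal D^B$. We bound $\mathrm{TV}(\mathcal P_+,\mathcal P_-)$ by three terms.

First, the block labels have the same law under both signs. By a Chernoff bound, some block appears more than $2N/B$ times with probability at most $Be^{-N/(3B)}\le de^{-n^2}\le1/100$.

Second, condition on labels for which this does not happen. The blocks are then independent, and each has a sample size $M$ with $M\gamma^2\le2\Lambda_0/B=n/(4q\ell)$. By Lemma 3(b), together they contribute at most $Bq^{-\nu/2}\le1/100$.

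Third, the coins differ only if $k=d^{1/3}$, in which case $\Lambda_0\le k^2/4$ by (5). Coins with means $\pm\gamma\eta$ have relative entropy at most $4\gamma^2\eta^2$. By Pinsker's inequality, they contribute at most $\eta\sqrt{2\Lambda_0}\le1/100$.

Altogether, $\mathrm{TV}(\mathcal P_+,\mathcal P_-)\le3/100$.

**Regret.** Let $I_0$ be the reference instance in which every action $a$ has law $P_{-\mathbf f^a}$. Its rewards need not agree. Let $N_a$ count the plays of $a$. Averaged over the draw of the $\mathbf f$'s, some action has $\mathbb E_{I_0}N_a\le T/A$, and Markov's inequality gives $\mathbb P_{I_0}(N_a\le N)\ge1/3$.

Generate the outcomes of every action in advance. The event $\{N_a\le N\}$ is determined by the first $N$ outcomes of $a$, the outcomes of the other actions, and the algorithm's randomness. These three objects are independent, and only the law of the first differs between $I_0$ and $I_a$. Hence
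$$\mathbb P_{I_a}(N_a\le N)\ge\frac13-\frac3{100}\ge\frac14.$$

Since $N\le3T/4$, the expected regret under reward $\mathbf f^a$, averaged over $I_a$, is at least $\frac\gamma5\cdot\frac T4\cdot\frac14=\gamma T/80$. Some realization therefore has
$$\max_i\mathbb E\,\mathrm{Reg}^i(T)-k\varepsilon T\ \ge\ \frac{\gamma T}{80}-\frac{\gamma T}{200}\ \ge\ \frac3{400}\sqrt{\frac{2\Lambda_0AT}3}.$$
The lower bound in (5) completes the proof. ∎

### A.3. Supporting Lemmas

Let $K\subset\mathbb R^d$ be a convex body with the origin in its interior. Let $M(K)$ and $M^*(K)$ be the averages over the unit sphere of its gauge and its support function. Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$, and let $B_2$ be the Euclidean unit ball. We use two known facts, with $C$ a universal constant.

**Fact 1** (Bizeul & Klartag, 2025, Corollary 1.7 and Eq. (15)). If $d\ge2$ and the uniform law on $K$ has mean zero and identity covariance, then $M(K)M^*(K)\le C\ln^3d$. No symmetry is required.

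**Fact 2** (Sudakov and dual Sudakov inequalities; Artstein-Avidan et al., 2015, Chapter 4). For $s>0$ and any origin-symmetric convex body $K'$,
$$\ln\mathcal N(K,sB_2)\le Cd\,M^*(K)^2/s^2,\qquad\ln\mathcal N(B_2,sK')\le Cd\,M(K')^2/s^2.$$

*Proof of Lemma 1.* Let $K=\operatorname{conv}\{g_i\}$. A vector $v$ as in the lemma corresponds to an affine function $\phi\ge0$ on $K$, with $\langle w,v\rangle=\phi(\sum_iw_ig_i)$. Every point of $K$ comes from a mixture, so it suffices to find suitable points of $K$.

Passing to the affine hull, we may assume that $K$ has full dimension. If it is a point or a segment, its midpoint serves as both center and net. Otherwise, apply an affine map so that Fact 1 holds. The center will be the origin.

Let $K'=K\cap(-K)$, so that $M(K')\le2M(K)$. With $s^2=kM^*(K)/M(K)$, Facts 2 and 1 give
$$\ln\mathcal N\big(K,\tfrac k2K'\big)\le\ln\mathcal N(K,sB_2)+\ln\mathcal N\big(B_2,\tfrac k{2s}K'\big)\le\frac{17Cd\,M(K)M^*(K)}k\le\frac Dk.$$
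Form the net by choosing a point of $K$ in each translate that meets $K$. Every $g\in K$ can then be written as $g'+kh$, with $g'$ in the net and $h\in K'$. Since $-h\in K$, we have $\phi(-h)\ge0$, which means $\phi(h)-\phi(0)\le\phi(0)$. Therefore $\phi(g)\le\phi(g')+k\phi(0)$. ∎

**Lemma 2 (Concentration).** *If each coordinate of $\xi\in\mathbb R^m$ satisfies $\mathbb Ee^{s\xi_i}\le e^{\sigma^2s^2/2}$ for all $s$, then*
$$\mathbb P\Big(\max_{u\in\mathcal U}|\langle u,\xi\rangle|>\sigma\sqrt{2\Lambda}\Big)\le4e^{-L}.$$

*Proof.* By convexity, $\langle w,\xi\rangle$ satisfies the same moment bound for every mixture $w$. The probability is thus at most $2e^{-\Lambda/k^2}+2|W|e^{-\Lambda}$, which is at most $4e^{-L}$ by (2). ∎

In the next lemma, means, inner products and densities refer to the uniform law.

**Lemma 3 (Hiding the sign).** *Let $q$ be a power of two, let $1\le\nu<q$ and $\ell\ge1$ be integers, and put $n=q^\ell$. There are a set $\mathcal Z$ of size $2n^2$ and a distribution $\mathcal D$ on at most $q^{\nu+2n/q}$ mean-zero functions $f:\mathcal Z\to\{\pm1\}$ with the following properties.*

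*(a) All $f,f'$ in the support satisfy $\langle f,f'\rangle\ge-(\nu/q)^\ell$.*

*(b) Let $0<\gamma\le1$ and $M\gamma^2\le n/(4q\ell)$. Let $h_\pm$ be the density of $M$ draws from $1\pm\gamma f$, for a single hidden $f\sim\mathcal D$. Then $\mathrm{TV}(h_+,h_-)\le q^{-\nu/2}$.*

*Proof.* **Construction.** Draw $p$ uniformly from the $q^\nu$ polynomials over $\mathbb F_q$ of degree at most $\nu$ with zero constant term. For every string over $\mathbb F_q$ of length less than $\ell$, draw an independent uniform offset $c(\cdot)\in\mathbb F_q$. There are at most $2n/q$ such strings. Define $F:\mathbb F_q^\ell\to\mathbb F_q^\ell$ by
$$F(x)_j=p(x_j)+c(x_1,\dots,x_{j-1}).$$

Let $\mathcal Z$ consist of the triples $(x,\chi,s)$, where $x\in\mathbb F_q^\ell$, $\chi$ is one of the $n$ additive characters of $\mathbb F_q^\ell$, and $s=\pm1$. In characteristic two, these characters take values $\pm1$. For signs $\sigma(p)$ to be fixed below, let $\mathcal D$ be the law of
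$$f(x,\chi,s)=\sigma(p)\,s\,\chi(F(x)).$$
This function has mean zero. By orthogonality of characters,
$$\langle f,f'\rangle=\sigma(p)\sigma(p')\,X/n,\qquad X=|\{x:F(x)=F'(x)\}|.$$

**Part (a).** If $p=p'$, the inner product is nonnegative. Otherwise $p-p'$ is a nonconstant polynomial of degree at most $\nu$. Given $x_1,\dots,x_{j-1}$, the equation $F(x)_j=F'(x)_j$ then has at most $\nu$ solutions $x_j$. Thus $X\le\nu^\ell$.

**Overlap for equal polynomials.** Draw $F,F'$ independently and condition on $p=p'$. A prefix on which they agree extends in all $q$ ways if its two offsets coincide, and in no way otherwise. So $X$ is generation $\ell$ of a branching process $(X_j)$ with $X_0=1$, in which an individual has $q$ children with probability $1/q$ and none otherwise.

Put $\alpha=1/(4q\ell)$ and $z_j=q(\mathbb Ee^{\alpha X_j}-1)$. Then $z_0\le1/(2\ell)$. Conditioning on the first generation gives, as long as $z_j<1$,
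$$z_{j+1}=(1+z_j/q)^q-1\le e^{z_j}-1\le\frac{z_j}{1-z_j}.$$
By induction, $z_j\le1/(2\ell-j)$ for $j\le\ell$. Hence $\mathbb E[e^{\alpha X}\mid p=p']\le2$.

**Choice of signs.** Suppose the signs $\sigma(p)$ are independent and uniform. Because $\sinh$ is odd, pairs with $p\ne p'$ cancel on average, and
$$\mathbb E_\sigma\mathbb E\sinh\big(\alpha n\langle f,f'\rangle\big)=q^{-\nu}\,\mathbb E[\sinh(\alpha X)\mid p=p']\le q^{-\nu}.$$
Fix signs for which the inner expectation is at most $q^{-\nu}$.

**Part (b).** Let $\rho=\langle f,f'\rangle$ for independent $f,f'\sim\mathcal D$. Then
$$\|h_+-h_-\|_2^2=2\,\mathbb E\big[(1+\gamma^2\rho)^M-(1-\gamma^2\rho)^M\big]=4\sum_{j\text{ odd}}\binom Mj\gamma^{2j}\,\mathbb E\rho^j.$$
Every moment $\mathbb E\rho^j=\|\mathbb Ef^{\otimes j}\|_2^2$ is nonnegative, and $\binom Mj\gamma^{2j}\le(\alpha n)^j/j!$. The right side is therefore at most $4\,\mathbb E\sinh(\alpha n\rho)\le4q^{-\nu}$. Finally, $\mathrm{TV}(h_+,h_-)\le\frac12\|h_+-h_-\|_2$. ∎

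## B. Proofs for Markov Decision Processes

### B.1. Proof of Theorem 3

Let $\alpha_n^j=\alpha_j\prod_{l=j+1}^n(1-\alpha_l)$. These weights sum to one over $j\in[n]$. By Jin et al. (2018, Lemma 4.1), they also satisfy
$$\sum_{j=1}^n(\alpha_n^j)^2\le\frac{2H}n,\qquad\sum_{n\ge j}\alpha_n^j=1+\frac1H.$$
Fix $(x,a)$, and let $t_j,R_j,y_j$ belong to its $j$-th visit while $x$ is open. After $n\ge1$ such visits, the updates give
$$Q^u(x,a)=\sum_{j=1}^n\alpha_n^j\big(\langle u,R_j\rangle+V^u_{t_j}(y_j)\big),\qquad U(x,a)=b_n+\sum_{j=1}^n\alpha_n^jU_{t_j}(y_j). \tag{7}$$

**Concentration.** Define $\xi_j=R_j+V^\star(y_j)-Q^\star(x,a)$ if the visit occurs and all actions of $\pi^\star$ are active at the start of episode $t_j$. Otherwise set $\xi_j=0$.

In the first case, the agent follows $\pi^\star$ in every state that is not open. The Bellman equations and optional stopping then show that $\xi_j$ has mean zero given the history up to the visit. Each coordinate lies in an interval of length $H$. By the Azuma–Hoeffding moment bound, each coordinate of $\sum_j\alpha_n^j\xi_j$ is sub-Gaussian with $\sigma^2=H^3/(2n)$. Lemma 2 and a union bound show that, with probability at least $1-\delta$,
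$$\Big|\sum_{j=1}^n\alpha_n^j\langle u,\xi_j\rangle\Big|\le b_n\qquad\text{for all }x,\ a,\ u\in\mathcal U,\ n\le T. \tag{8}$$
We work on this event.

**Valid confidence bounds.** We show by induction on $t$ that all actions of $\pi^\star$ remain active and that, for open $x$ and active $a$,
$$|Q_t^u(x,a)-\langle u,Q^\star(x,a)\rangle|\le U_t(x,a). \tag{9}$$
For unvisited pairs, (9) holds because $0\le\langle u,Q^\star\rangle\le kH$.

Suppose both claims hold up to episode $t$. Since $u\ge0$ and $\pi^\star(x)$ maximizes every coordinate of $Q^\star(x,\cdot)$, maximizing over active actions gives
$$|V_s^u(x)-\langle u,V^\star(x)\rangle|\le U_s(x)$$
for all $s\le t$ and all $x$ open in episode $s$. By (7), the error in $Q^u(x,a)$ after the updates of episode $t$ is
$$\sum_j\alpha_n^j\langle u,\xi_j\rangle+\sum_j\alpha_n^j\big(V^u_{t_j}(y_j)-\langle u,V^\star(y_j)\rangle\big).$$
By (7) and (8), its absolute value is at most $U(x,a)$. So (9) persists, and step 3 cannot remove $\pi^\star(x)$. This completes the induction.

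**From tests to all rewards.** Let $x$ be open and $a$ active in episode $t>1$. Then $a$ has just passed its comparison with $\pi^\star(x)$. By (9),
$$\langle u,\Delta(x,a)\rangle\le2U_t(x,a)+2U_t(x,\pi^\star(x))\le4U_t(x).$$
This also holds for $t=1$. By (1) and (3), $\Delta^{\max}(x,a)\le8U_t(x)$. At least two actions are active, so
$$\bar\Delta(x,a):=\max\{\Delta^{\max}(x,a),\Delta_2^{\max}(x)\}\le8U_t(x). \tag{10}$$

**Clipping.** Consider a play of $a$ at an open state $x$ in episode $t$, after $n\ge0$ earlier visits. The choice of $\pi_t$ gives $U_t(x)=U_t(x,a)$. Put
$$\tilde b_n(x,a)=b_n\,\mathbb 1\big\{b_n\ge\bar\Delta(x,a)/(16H)\big\}.$$
If the indicator vanishes, then $b_n\le U_t(x)/(H+1)$ by (10). In either case, (7) yields
$$U_t(x)\le\tilde b_n(x,a)+\Big(1+\frac1H\Big)\sum_{j=1}^n\alpha_n^jU_{t_j}(y_j). \tag{11}$$

Let $Y_h$ be the sum of $U_t(x)$ over all visits to open states in layers $h,\dots,H$. Let $\Gamma$ be the sum of $\tilde b_n(x,a)$ over all visits to open states. Within an episode, distinct open states have distinct successors $y$, and these lie in later layers. Summing (11) therefore gives
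$$Y_h\le\Gamma+(1+1/H)^2\,Y_{h+1},\qquad Y_{H+1}=0,$$
and hence $Y_1\le e^2H\Gamma$.

For $n\ge1$, the term $\tilde b_n(x,a)$ vanishes unless $n\le256H^5\Lambda/\bar\Delta(x,a)^2$. There are also at most $HT$ visits in total. Using $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$, and Cauchy–Schwarz for the second bound,
$$\Gamma\le kHSA+\min\Bigg\{\sum_{x,a}\frac{32H^4\Lambda}{\bar\Delta(x,a)},\ 2H^2\sqrt{\Lambda SAT}\Bigg\}. \tag{12}$$

**Regret.** Let $Z_t=\sum_h\Delta^{\max}(x_{t,h},a_{t,h})\in[0,H^2]$, and let $\mathbb E_t$ condition on the history up to $x_{t,1}$. States that are not open contribute nothing to $Z_t$, so $\sum_tZ_t\le8Y_1$ by (10). The performance difference identity gives $\mathrm{Reg}^i(T)\le\sum_t\mathbb E_tZ_t$ for all $i$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(H^{-2}\sum_{s\le t}(\tfrac12\mathbb E_sZ_s-Z_s)\big)$ is a supermartingale. By Markov's inequality, outside a further event of probability $\delta$,
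$$\max_i\mathrm{Reg}^i(T)\le16e^2H\Gamma+2H^2\ln(1/\delta).$$

It remains to substitute (12) and absorb the terms $kH^2SA+H^2L$. They are dominated by the gap-dependent bound because $k,L\le\Lambda$ and $\bar\Delta\le H$. They are dominated by $H^3\sqrt{\Lambda SAT}$ when $T\ge\Lambda SA$. For smaller $T$, the regret is at most $HT\le H\sqrt{\Lambda SAT}$. ∎

### B.2. Proof of Corollary 1

Let $J$ be the largest power of two not exceeding $S/4$. The agent starts at the root of a complete binary tree with $J$ leaves and zero rewards. At inner nodes, one action moves left and all others move right.

At each leaf, $A-1$ actions are arms of the bandit in Section A.2 with $k=d^{1/3}$. There are $A'=J(A-1)\ge SA/16$ arms in total, and $T\ge A'd$. The remaining action at each leaf is *neutral* and produces a uniform outcome. The outcomes form the last layer and carry the rewards $r^{\mathbf f}$. This uses at most $2J+d\le S$ states and $O(\ln S)$ layers.

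The neutral action has mean $1/2$ under every reward. By (6), under every reward the positively tilted arm has mean at least $1/2$, and all other arms have mean at most $1/2$. Consider the policy that goes to the positive arm whenever it is reachable and otherwise uses a neutral action. It is optimal in every state under every reward, so the rewards agree.

Under reward $\mathbf f^a$, an episode that uses a neutral action loses at least $\gamma/4$. Its outcome carries no information about the instance. Thus every episode that misses arm $a$ loses at least $\gamma/5$, and the arm counts sum to at most $T$. The argument of Section A.2 applies unchanged with $A'$ arms and gives regret at least $d^{1/3-o(1)}\sqrt{A'T}$. ∎
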